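\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\title{Limits of Symbolic State Space Generation for Self-Assembling Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how far ordered decision diagrams can compress the state space of a tile assembly system that has a unique terminal assembly on an $n\times n$ surface. Sterling introduced model checking for the Abstract Tile Assembly Model, made it tractable for rectilinear systems, and proposed extending it to other classes. The exponentially many configurations he counted fit in a diagram with $\mathcal{O}(n^3)$ nodes. We exhibit a temperature-2 system with \emph{two tile types}, which merely paints stripes, whose exact set of reachable configurations needs $2^{\Omega(n^2)}$ nodes in every variable order. Up to the constant in the exponent, this is the cost of listing the configurations one by one, although the surface has separators of size $n$. For locally deterministic systems, with tile sets that may depend on $n$, we show that the worst case is $n^{\Theta(\log n)}$. Finally, recording the input sides of each tile in four auxiliary bits brings every system with a unique terminal assembly down to $2^{\mathcal{O}(n)}$ nodes. In the worst case, no choice of auxiliary variables achieves $2^{o(n)}$.
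\end{abstract}

\section{Introduction}
Since the 1990s, researchers have designed DNA tiles that assemble themselves into prescribed shapes and patterns. The standard abstraction of this process is the Abstract Tile Assembly Model (aTAM) of Winfree and Rothemund~\cite{winfree,rw}. Tiles attach asynchronously, so even a system with only one possible outcome can reach it through an enormous number of intermediate configurations. In hardware and protocol verification, a standard response to such an explosion is \emph{symbolic} model checking, which stores a set of states as an ordered decision diagram~\cite{bryant86,burch}. In this paper, we ask how much that technique can do for self-assembly.

Sterling~\cite{sterling} interpreted the aTAM on an $n\times n$ surface in the temporal logic CTL, and translated tile systems into Petri nets for the SMART model checker~\cite{smart}. He showed that a locally deterministic rectilinear system can have $\binom{2n}{n}-1$ configurations, and that only $\mathcal{O}(n^2)$ of them need to be visited to verify unique terminal assembly. His experiments therefore stored states explicitly. As future work, he proposed verifying wider classes of systems, and building a front end specialized to self-assembly.

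His reduction is designed for one property of one class. To check general properties of other systems, a tool like SMART would first generate the whole reachable state space symbolically, and there are two reasons to expect this to work well. The $\binom{2n}{n}-1$ configurations above are the nonempty Young diagrams in a square. A decision diagram that reads them row by row need only remember one row length, and whether the current row has ended, so it has $\mathcal{O}(n^3)$ nodes. More generally, the two halves of a surface interact through only $n$ tiles, which suggests that size $2^{\mathcal{O}(n)}$ should always be enough.

Our main result is that it is not. We give a system with two tile types and a unique terminal assembly, whose state space needs $2^{\Omega(n^2)}$ nodes in every variable order. The bound holds for every encoding that describes locations one at a time, including Sterling's. The reason is that a partially grown assembly can act as a random-access memory, which holds $\Omega(n^2)$ bits and can be queried through $\mathcal{O}(n)$ wires, without any crossings. We present this result in Section~\ref{section:stripes}.

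We then determine what is gained by restricting the system, or by changing its representation. In Section~\ref{section:localdet}, we show that local determinism guarantees diagrams of size $n^{\mathcal{O}(\log n)}$. We match this with a family of systems, one for each $n$, that grow only north and east. In Section~\ref{section:sides}, we show that a front end which records the input sides of each tile achieves size $2^{\mathcal{O}(n)}$ for every system with a unique terminal assembly, and that this is optimal in the worst case. Table~\ref{table:results} collects the bounds. They concern exact representation of the state space. They are not lower bounds on deciding unique terminal assembly, which Adleman \emph{et al.}~\cite{adleman} showed how to do in polynomial time.

\begin{table}
\centering
\caption{\label{table:results}Worst-case size of the smallest ordered decision diagram for the state space on an $n\times n$ surface. ``Directed'' means that the terminal assembly is unique.}
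\begin{tabular}{l|c|c}
Class of systems & No auxiliary variables & Auxiliary variables allowed\\ \hline
Locally deterministic & $n^{\Theta(\log n)}$ & $n^{\Theta(\log n)}$\\
Directed, temperature 1 & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
Directed, temperature 2 & $2^{\Theta(n^2)}$ & $2^{\Theta(n)}$
\end{tabular}
\end{table}

We know of no earlier decision diagram lower bounds for tile assembly. Liberatore and Schaerf~\cite{liberatore} give conditional superpolynomial bounds for symbolic model checking in general. Bounds from pathwidth~\cite{razgon,amarilli} are singly exponential in the width of the underlying graph, and so stop at $2^{\Theta(n)}$ on an $n\times n$ grid; our main theorem passes that limit. Counting subfunctions and fooling sets are standard methods~\cite{bryant91}. The closest analogue we know of our memory is the planar network of Krauthgamer and Rika~\cite{kr}, whose minimum cuts among $k$ terminals take $\Omega(k^2)$ edges to mimic. The growth rule inside the memory is a variant of the ``two corners fill the third'' process on triangles studied by Salo and Schabanel~\cite{salo}. Our $n^{\Omega(\log n)}$ bound follows the pattern of Razgon's tree of cliques~\cite{razgon}; the new part is to realize it by planar growth from one seed. Our upper bounds apply results on planar graphs due to Thorup~\cite{thorup}, to Bonamy \emph{et al.}~\cite{bonamy}, and to Sekine, Imai and Tani~\cite{sekine}.

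\section{Background}
\subsection{Tile self-assembly background}
A \emph{tile type} is an unrotatable unit square with a glue on each side. A glue has a name and a nonnegative integer strength, and adjacent tiles form a \emph{bond} if their abutting glues are equal and have positive strength. A tile assembly system (TAS) $\mathcal{T}$ consists of a finite set $T$ of tile types, a seed tile at the origin, and a temperature $\tau\geq1$. The \emph{surface} is $\{0,\ldots,n-1\}^2$. A tile may attach at an empty location of the surface if the bonds it forms have total strength at least $\tau$. A configuration is \emph{producible} if it can be obtained from the seed by such attachments, and \emph{terminal} if, in addition, no attachment is possible.

We call $\mathcal{T}$ \emph{directed} if it has exactly one terminal assembly $\alpha$ on the surface. All systems in this paper are directed. Every producible configuration is then a restriction of $\alpha$, and we identify it with its set of occupied locations. The \emph{state space} $\mathcal{S}(\mathcal{T},n)$ is the family of these sets. Thus $X\subseteq\operatorname{dom}\alpha$ is in the state space iff it can be listed, starting from the origin, so that each later location has bonds of total strength at least $\tau$ to earlier ones.

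\emph{Local determinism} is a sufficient condition for directedness, due to Soloveichik and Winfree~\cite{solwin}. It asks for an assembly sequence with a terminal result, in which each tile attaches with strength exactly $\tau$. It also asks that no other tile type fit a location when its tile, and the neighbors that bound to that tile later, are removed from the result.

\subsection{Decision diagram background}
A \emph{local encoding} gives each location its own variables, with finite domains, and represents different contents of the location by different assignments to them. Sterling's atomic propositions, and his Petri net places, are a local encoding with $|T|+1$ Boolean variables per location. Our lower bounds hold for all local encodings, and do not assume that the variables of a location are consecutive in the order. Our upper bounds use one occupancy bit per location; converting them to Sterling's encoding costs a factor $\mathcal{O}(|T|)$.

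An \emph{ordered decision diagram}, or just \emph{diagram}, is a deterministic branching program that tests each variable at most once, in a fixed order. This includes both binary and multi-valued decision diagrams. Its \emph{size} is its number of nodes. A diagram \emph{for} $\mathcal{S}(\mathcal{T},n)$ accepts exactly the encodings of producible configurations. A diagram \emph{with auxiliary variables} may have further variables, anywhere in the order; deleting them from the accepted assignments must leave exactly the encodings of producible configurations.

A \emph{cut} divides the order into a prefix of \emph{read} variables and a suffix of \emph{unread} ones. The \emph{residual} of an assignment to the prefix is the set of its accepted completions. The number of different residuals at any cut is a lower bound on size. Conversely, the sum of these numbers over all cuts is an upper bound on the smallest size for that order.

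The two \emph{hybrids} of a pair of assignments take the prefix from one and the suffix from the other. A family of producible configurations is \emph{fooling} at a cut if every two of its members have a hybrid that does not encode a producible configuration. Its cardinality bounds the size from below, even with auxiliary variables. Indeed, extend each member to an accepted assignment. If two of these reached the same node at the cut, both hybrids would be accepted.

A variable of $z\in\operatorname{dom}\alpha$ is \emph{essential} if its values for ``empty'' and for $\alpha(z)$ differ. Every such $z$ has an essential variable. At a given cut, $z$ is \emph{complete}, \emph{split} or \emph{untouched} according as all, some but not all, or none of its essential variables are read. It is \emph{touched} if it is complete or split. A set of locations is \emph{mixed} if it has both a read and an unread essential variable. We often use the following observation: if two producible configurations differ at a split location $z$, then neither hybrid is producible, because at $z$ it encodes neither ``empty'' nor $\alpha(z)$.

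\section{A state space that cannot be compressed}\label{section:stripes}
\begin{definition}
The \emph{stripe system} $\mathcal{T}_{\mathrm{str}}$ has temperature 2, seed $t_0$, and the following two tile types, with glues written as (name, strength).
\begin{center}
\begin{tabular}{c|c|c|c}
 & North and south & East & West\\ \hline
$t_0$ & $(a,2)$ & $(e,2)$ & $(f,2)$\\
$t_1$ & $(b,1)$ & $(f,2)$ & $(e,2)$
\end{tabular}
\end{center}
\end{definition}
Only $t_0$ can attach in an even column, and only $t_1$ in an odd column. Vertical bonds in odd columns are \emph{weak} (strength 1), and all other bonds are \emph{strong} (strength 2). The strong bonds connect the surface, so the system is directed, and its terminal assembly fills the surface with stripes.

\begin{theorem}\label{theorem:stripes}
There is a constant $c>0$ such that, for all sufficiently large $n$, every diagram for $\mathcal{S}(\mathcal{T}_{\mathrm{str}},n)$ without auxiliary variables has size at least $2^{cn^2}$, in every local encoding and every variable order.
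\end{theorem}
A complete decision tree on the occupancy bits has fewer than $2^{n^2+1}$ nodes, so only $c$ can be improved. We have not tried to optimize it, and our value is very small.

The proof is in Appendix~\ref{app:stripes}; the idea is as follows. A set of locations can be read as a monotone circuit with feedback. Strong bonds are wires, and three consecutive locations in an odd column are an AND gate. The set is producible iff a signal from the seed reaches the whole circuit. We cannot lay out an ordinary memory, because its row and column wires would short together where they cross. We use two growing regions instead. One is a wedge that grows eastward from an interval of the west side, so that the two ends of the interval determine the position of its tip. The other is a flat front that advances westward, and stops just short of that tip. The two regions can interact in only one place, where a single tile decides whether they do. If they do, growth floods the entire circuit. Any of $\Omega(n^2)$ tiles can be tested this way.

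\section{Locally deterministic tile assembly systems}\label{section:localdet}
The memory needs bonds that can form in either direction, and local determinism excludes this. Fix a locally deterministic assembly sequence for $\alpha$, and direct each bond from its earlier tile to its later tile. Call the resulting planar digraph on $\operatorname{dom}\alpha$ the \emph{dependency graph} $G$. The following observation is standard.

\begin{lemma}\label{lemma:ideals}
A set $X\subseteq\operatorname{dom}\alpha$ is producible iff it contains the origin and is closed under predecessors in $G$.
\end{lemma}
\begin{proof}
Such a set can be assembled in the order of the fixed sequence. Conversely, suppose $X$ is closed under predecessors and $z$ attaches to it. No successor of $z$ is in $X$, and the bonds entering $z$ have total strength exactly $\tau$. So all predecessors of $z$ are in $X$, and the claim follows by induction.\qed
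\end{proof}

\begin{theorem}\label{theorem:ldupper}
If $\mathcal{T}$ is locally deterministic, then $\mathcal{S}(\mathcal{T},n)$ has a diagram of size $n^{\mathcal{O}(\log n)}$ without auxiliary variables. The implied constant does not depend on $\mathcal{T}$.
\end{theorem}
\begin{proof}
We use Thorup's form~\cite{thorup} of a separator lemma of Lipton and Tarjan. In a planar graph with a rooted spanning tree and nonnegative vertex weights, there are three tree paths from the root whose removal leaves only components of at most half the total weight. We obtain a spanning tree of $G$ by choosing one entering arc at each location other than the origin. Its paths from the root are directed paths.

Put the locations outside $\operatorname{dom}\alpha$ first in the order, and list the rest by calling the following procedure on $C=\operatorname{dom}\alpha$. Give weight 1 to the members of $C$ and 0 to all other vertices, and let $P$ be the union of the three paths. List $C\cap P$. Then call the procedure on each connected component of $C\setminus P$ in turn. Each component has at most $|C|/2$ members, so the recursion has depth $\mathcal{O}(\log n)$.

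When the call on $C$ begins, all neighbors of $C$ outside $C$ have been listed. So a location listed by a finished call has no unread neighbor. At any cut, the read locations that have unread neighbors therefore lie on the $\mathcal{O}(\log n)$ paths of the unfinished calls. By Lemma~\ref{lemma:ideals}, their values determine any nonempty residual. A producible set meets a directed path in an initial segment, which leaves at most $n^2+1$ possibilities for each path. Hence each cut has $n^{\mathcal{O}(\log n)}$ residuals.\qed
\end{proof}

One might hope that the polynomial bound for Young diagrams extends to this class, or at least to systems that never grow south or west. It does not.

\begin{theorem}\label{theorem:ldlower}
For every sufficiently large $n$ there is a locally deterministic temperature-2 system $\mathcal{T}_n$, with at most $n^2$ tile types and growing only north and east, such that every diagram for $\mathcal{S}(\mathcal{T}_n,n)$ has size $n^{\Omega(\log n)}$. This holds in every local encoding and every order, even with auxiliary variables.
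\end{theorem}
We prove this in Appendix~\ref{app:ld}. These systems have strength-2 bonds away from the west and south edges, which the rectilinearity test in~\cite{sterling} forbids.

\section{Recording input sides}\label{section:sides}
Suppose a front end labels each tile with its \emph{input sides}, the sides on which it formed bonds at the moment it attached. This takes four auxiliary bits per location, all zero if the location is empty. The labels have no effect on which tiles can attach. Erasing them is therefore a bisimulation, and preserves every CTL property of configurations. The labeled system has at least as many states as the original, but its diagram can be much smaller.

\begin{theorem}\label{theorem:sides}
For every directed system, at any temperature, the set of reachable labeled configurations has a diagram of size $2^{\mathcal{O}(n)}$ in row-by-row order. The implied constant does not depend on the system.
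\end{theorem}
\begin{proof}
A labeling of $X\subseteq\operatorname{dom}\alpha$ is reachable iff the following hold.
\begin{enumerate}
\item The origin is in $X$, and its label is empty.
\item Every side named in a label carries a bond within $X$, and every bond within $X$ is named by exactly one of its ends.
\item At every other member of $X$, the named bonds have total strength at least $\tau$.
\item Directing each bond toward the end that names it gives an acyclic graph.
\end{enumerate}
These conditions are clearly necessary. If they hold, a topological order starting at the origin is an assembly sequence with the given labels.

Consider a cut between two locations, and let $B$ be the last $n$ locations read (or all of them, if there are fewer). Only members of $B$ have unread neighbors. Suppose a prefix does not already violate a condition. Then its residual is determined by the occupancy and labels of $B$, together with the reachability relation on $B$ through the read part of the graph. This is because a cycle that uses unread locations enters and leaves the read part only at $B$.

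The read part can be drawn in a disk with $B$ on its boundary, in left-to-right order. Bonamy \emph{et al.}~\cite[Theorem 13]{bonamy} proved that digraphs drawn without crossings in a disk induce only $2^{\mathcal{O}(n)}$ different reachability relations on $n$ fixed boundary points. So there are at most $17^n2^{\mathcal{O}(n)}$ residuals. Cuts inside the five bits of a location cost a further constant factor.\qed
\end{proof}

The next proposition shows that no other auxiliary information does better in the worst case, and that Theorem~\ref{theorem:stripes} requires cooperative binding. Its proof, in Appendix~\ref{app:one}, uses standard arguments about connectivity.

\begin{proposition}\label{prop:one}
The state space of every directed temperature-1 system has a diagram of size $2^{\mathcal{O}(n)}$ without auxiliary variables. At any temperature $\tau$, the system with one tile type, carrying the same strength-$\tau$ glue on all sides, needs size $2^{\Omega(n)}$ in every local encoding and order, even with auxiliary variables.
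\end{proposition}
A system with one tile type either has the state space of this example, or is confined to a line. So the two tile types in Theorem~\ref{theorem:stripes} are the fewest possible.

\section{Conclusion and future work}
The main contribution of this paper was to show that a unique terminal assembly, a tiny tile set and a planar surface do not together make a state space compressible by ordered decision diagrams. What matters is whether a configuration reveals the direction in which each bond formed. Local determinism fixes those directions in advance, and a front end can record them when they are not fixed. We see three directions for further work.
\begin{description}
\item[Allow adaptive orders] Our memory is positioned after the variable order is known. We do not know whether Theorem~\ref{theorem:stripes} holds for free decision diagrams, which choose the next variable according to the values already read.
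\item[Fix the tile set] The systems in Theorem~\ref{theorem:ldlower} depend on $n$. Can a single locally deterministic system require size $n^{\Omega(\log n)}$?
\item[Bound intermediate diagrams] Theorems~\ref{theorem:ldupper} and~\ref{theorem:sides} bound the diagram of the full state space. They say nothing about the diagrams built while evaluating a CTL formula, and we have not measured these experimentally.
\end{description}

\appendix
\section{Proof of Theorem~\ref{theorem:stripes}}\label{app:stripes}
We first read sets of locations as circuits. We then build the memory, and fit it to a given variable order.

The \emph{nets} of a set $X$ of locations are its connected components under strong bonds. Suppose $x$ is odd, and $(x,y+1)$, $(x,y)$ and $(x,y-1)$ lie in nets $U$, $Y$ and $V$, respectively. Then $X$ has the \emph{rule} $U\wedge V\to Y$, which we write as $U\to Y$ if $U=V$.

\begin{lemma}\label{lemma:nets}
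A subset $X$ of the surface that contains the origin is producible in $\mathcal{T}_{\mathrm{str}}$ iff its rules derive every net from the net of the origin.
\end{lemma}
\begin{proof}
One tile of a net allows the whole net to grow, and each rule places a tile using two weak bonds. This proves sufficiency. Conversely, in an assembly sequence for $X$, consider the first tile placed outside the derivable nets. It has no strong bond to an earlier tile, so it uses two weak bonds. But then a rule derives its net, a contradiction.\qed
\end{proof}

\begin{figure}
\centering
\begin{minipage}{0.5\textwidth}
\begin{verbatim}
 y\x 0     3     6   8    11    14
  7  N N N N . . . . . . . . . . . .
  6  N . . p p p p p p . . . . . . .
  5  N N N N . . . . p . . . . . . .
  4  N . . r r r r . p . . . . . . .
  3  N N N N . . r . p . . . . . . .
  2  . . . . . . r . p . . E E E E .
  1  W W W W . . r . p p p p . . E .
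  0  W . . r r r r . . . . E E E E E
 -1  W W W W . . r . q q q q . . E .
 -2  . . . . . . r . q . . E E E E .
 -3  S S S S . . r . q . . . . . . .
 -4  S . . r r r r . q . . . . . . .
 -5  S S S S . . . . q . . . . . . .
 -6  S . . q q q q q q . . . . . . .
 -7  S S S S . . . . . . . . . . . .
\end{verbatim}
\end{minipage}
\caption{\label{figure:gate}A gate. Dots are empty locations, and each letter is one net. Different nets are adjacent only in the odd columns 3 and 11. The data sites are $(4,0)$ and $(5,0)$.}
\end{figure}

\begin{definition}
Let $k\geq2$ be even, and let $m=2k$. \emph{Block} $(i,j)$ consists of the locations $(16i+x,\,15j+y)$ with $0\leq x\leq15$ and $|y|\leq7$. The \emph{memory} $\mathcal{M}_k$ has the following parts, where $(i,j)$ ranges over $i\geq0$ and $i+|j|\leq m$.
\begin{enumerate}
\item If $i+j$ is even, block $(i,j)$ holds a \emph{junction}: its locations with $x=0$ or $y=0$.
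\item If $i+j$ is odd, block $(i,j)$ holds the \emph{gate} in Figure~\ref{figure:gate}. If $i=0$, the locations marked $W$ are omitted.
\item For $1\leq i\leq m$, a \emph{lead} runs from the point $(16i+8,\,15(m-i))$ of junction $(i,m-i)$ north to row $15(m+i)$, and then west to column $0$.
\end{enumerate}
The \emph{ports} are the locations $(0,15j)$ of the junctions $(0,j)$, and the west ends of the leads.
\end{definition}
There are $4k+1$ ports. They lie in the westernmost column, at least 15 rows apart. The leads are nested, and each touches only its own junction. The whole memory fits in a square of side $100k$. We call the blocks with first index $i$ \emph{layer} $i$.

In gate $(i,j)$, the parts $N$, $S$, $E$ and $W$ join the junctions $(i,j+1)$, $(i,j-1)$, $(i+1,j)$ and $(i-1,j)$, respectively. Gates and junctions have no other contacts. We identify each junction with the net that contains it. All rules of the memory come from columns 3 and 11 of the gates, and for each gate they are
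\begin{gather}
N\to p,\quad E\to p,\qquad S\to q,\quad E\to q,\qquad N\to r,\quad S\to r,\quad W\to r,\label{eq:unary}\\
p\wedge q\to E,\qquad p\wedge r\to N,\qquad q\wedge r\to S.\label{eq:binary}
\end{gather}
The rule $W\to r$ is absent in layer 0.

The \emph{data gates} are the $k^2/2$ gates $(s,t)$ with $1\leq s,t\leq k$. Each has two \emph{data sites}, shown in Figure~\ref{figure:gate}, one in a column of each parity. Deleting one of them separates a \emph{stub}, containing the gate's location $(3,0)$, from $r$. The only effect on the rules is that $W\to r$ becomes $W\to\text{stub}$. A gate with no site deleted is \emph{intact}. The \emph{address} of data gate $(s,t)$ is the set of junctions
\[
\{(0,j): |j-t|\leq s-1,\ j\text{ even}\}\ \cup\ \{(i,m-i): s<i\leq m\}.
\]
Each of these junctions has a port.

\begin{lemma}\label{lemma:memory}
Delete at most one site from each data gate of $\mathcal{M}_k$. Then all nets are derivable from the address of data gate $(s,t)$ iff that gate is intact.
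\end{lemma}
\begin{proof}
Let the \emph{wedge} $\Delta$ be the set of junctions $(i,j)$ with $|j-t|\leq s-1-i$. All blocks with $i\geq 0$ that satisfy this inequality belong to the memory, as $s+t\leq m$. The only member of $\Delta$ in layer $s-1$ is $(s-1,t)$. Let the \emph{front} $\Gamma$ be the set of junctions in layers above $s$. Since $\max(|j+1-t|,|j-1-t|)=|j-t|+1$, every gate $(i,j)$ with $i<s$ satisfies
\begin{equation}\label{eq:wedge}
E\in\Delta\iff N\in\Delta\text{ and }S\in\Delta.
\end{equation}

Suppose the gate $(s,t)$ is intact. By (\ref{eq:unary}) and (\ref{eq:binary}), any two of the junctions $N$, $S$, $E$ of a gate derive the third. Hence
\begin{quote}
$(*)$ all junctions of layer $i+1$, together with any one junction of layer $i$, derive all junctions of layer $i$.
\end{quote}
The address contains layer 0 of $\Delta$, so it derives $\Delta$ by (\ref{eq:wedge}). It contains one junction in each layer above $s$, including the only junction of layer $m$, so it derives $\Gamma$ by $(*)$. In gate $(s,t)$ we have $W\in\Delta$ and $E\in\Gamma$. These derive $r$ and $p$, and hence $N$, a junction of layer $s$. Each layer $i<s$ contains the junction $(i,t+s-1-i)$ of $\Delta$. So $(*)$ gives layers $s,s-1,\ldots,0$ in turn. Finally, the rules (\ref{eq:unary}) derive all other nets, including the stubs.

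Now suppose the gate is not intact. Let $\mathcal{F}$ consist of $\Delta\cup\Gamma$ and all nets obtained from them by one-premise rules. It contains the address and no junction of layer $s$, so it suffices to show that it is closed under the rules. The one-premise rules lead from junctions to nets that are not junctions, so we need only check (\ref{eq:binary}). Consider a gate $(i,j)$.
\begin{enumerate}
\item If $i>s$, then $N$, $S$ and $E$ are all in $\mathcal{F}$.
\item If $i=s$, then $E\in\mathcal{F}$ and $N,S\notin\mathcal{F}$. We have $W\in\mathcal{F}$ only for $j=t$, where the rule $W\to r$ is missing. So $r\notin\mathcal{F}$, and neither rule for $N$ or $S$ applies.
\item If $i<s$ and $E\in\mathcal{F}$, then $N,S\in\mathcal{F}$ by (\ref{eq:wedge}).
\item If $i<s$ and $E\notin\mathcal{F}$, then $p\in\mathcal{F}$ iff $N\in\mathcal{F}$, and $q\in\mathcal{F}$ iff $S\in\mathcal{F}$. So the rules for $N$ and $S$ give nothing new. By (\ref{eq:wedge}), one of $p$ and $q$ is missing, so the rule for $E$ does not apply.\qed
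\end{enumerate}
\end{proof}

\begin{lemma}\label{lemma:placement}
Let $n$ be sufficiently large, let $k=2\lfloor n/10^5\rfloor$, and let $A$ and $B$ be disjoint subsets of the surface, each with at least $n^2/4$ locations. Then there are a subset $Z$ of the surface, a set $D\subseteq A\cap Z$ with $|D|\geq k^2/64$, and sets $C_z\subseteq B$ for $z\in D$, such that for all $F\subseteq D$ and $z\in D$,
\[
Z\setminus(F\cup C_z)\text{ is producible}\iff z\notin F.
\]
\end{lemma}
\begin{proof}
We choose address switches in $B$, place the memory over $A$, and connect the two.

\emph{Switches.} Ignore the bottom two rows, and the three outermost columns on each side. This loses at most $8n$ locations, so some remaining column $x_0$ has at least $n/5$ remaining members of $B$. Let $M=4k+1\leq n/10$. From those members choose \emph{switches} $(x_0,u_1),\ldots,(x_0,u_M)$ with $u_1\geq2$ and $u_{l+1}\geq u_l+2$.

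\emph{Memory.} Discard the members of $A$ within distance $200k$ of column $x_0$ or of the boundary of the surface. There are at most $(1200k+5)n\leq n^2/8$ of them. So a set $A'$ of at least $n^2/16$ remaining members lies on one side of column $x_0$. We describe the case in which this is the east side. For the west side, use the mirror image of the memory and wiring; reflection in a column preserves the parity of columns, and hence the bond strengths.

Translations with an even horizontal component also preserve bond strengths. For each $z\in A'$ and each data gate, exactly one such translation of $\mathcal{M}_k$ puts a site of that gate at $z$. The translated memory lies east of column $x_0$, at distance at least $100k$ from it and from the boundary. In particular, at most $n^2$ different translations arise. There are at least $n^2k^2/32$ pairs of a location and a gate, so some translation arises from at least $k^2/32$ pairs. Place the memory there. At least $k^2/64$ data gates now have a site in $A$. Let $D$ contain one such site from each.

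\emph{Wires.} The \emph{trunk} consists of all of row 0, and all of the even column among $x_0-3$ and $x_0-2$. It contains the origin, also in the mirrored case. Let the ports lie in rows $v_1<\cdots<v_M$, and let $e$ be the even number among $x_0+1$ and $x_0+2$. Wire $l$ runs east from the trunk along row $u_l$ to column $c_l$, then vertically to row $v_l$, then east to its port, where
\[
c_l=\begin{cases}e+2(M-l)&\text{if }u_l<v_l\text{ (the wire \emph{rises}),}\\ e+2l&\text{otherwise.}\end{cases}
\]
These columns are even, and at least two columns west of the memory.

No two wires $l<l'$ meet or are adjacent. If exactly one rises, their ranges of rows are at least two apart. If both rise, the upper wire turns at least two columns before the lower. If neither rises, the lower turns at least two columns before the upper. In both of these cases, the upper wire stays at least two rows above the part of the lower wire in the same or a neighboring column. The wires also stay at least two rows above row 0. So the trunk and wires have only strong bonds, and add no rules. Deleting a switch cuts its wire into one piece attached to the trunk and one attached to the port.

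Let $Z$ be the union of the trunk, the wires and the memory. For $z\in D$, let $C_z$ consist of the switches whose wires do not lead to the address of the gate containing $z$. In $Z\setminus(F\cup C_z)$, exactly the junctions of that address are merged with the net of the origin. Lemmas~\ref{lemma:nets} and~\ref{lemma:memory} finish the proof.\qed
\end{proof}

\setcounter{theorem}{0}
\begin{theorem}
There is a constant $c>0$ such that, for all sufficiently large $n$, every diagram for $\mathcal{S}(\mathcal{T}_{\mathrm{str}},n)$ without auxiliary variables has size at least $2^{cn^2}$, in every local encoding and every variable order.
\end{theorem}
\begin{proof}
Take a cut at which exactly $\lfloor n^2/2\rfloor$ locations are touched. Let $A$ be the set of complete locations, and $B$ the set of untouched ones.

If $|A|\geq n^2/4$, apply Lemma~\ref{lemma:placement}. In the encoding of $Z\setminus(F\cup C_z)$, the prefix depends only on $F$, and the suffix only on $z$. Two different subsets of $D$ differ at some $z$, and the suffix for $z$ distinguishes their prefixes. So there are at least $2^{|D|}=2^{\Omega(n^2)}$ residuals.

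Otherwise, at least $n^2/4-1$ locations are split. Divide the locations outside row 0 and column 0 into three classes, each with a \emph{base}:
\begin{center}
\begin{tabular}{l|l}
Class & Base\\ \hline
odd column & row 0 and all even columns\\
even column, odd row & column 0 and all even rows\\
even column, even row & column 0 and all odd rows
\end{tabular}
\end{center}
Each base is a single net that contains the origin and is disjoint from its class. Each member of a class has a strong bond to the base. So the base together with any subset of its class is producible. Some class contains a set $Q$ of $\Omega(n^2)$ split locations. The $2^{|Q|}$ unions of its base with subsets of $Q$ differ pairwise at split locations, so they form a fooling family.\qed
\end{proof}

\section{Proof of Theorem~\ref{theorem:ldlower}}\label{app:ld}
We need a standard fact about trees (compare~\cite{razgon}), and include its proof for completeness.

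\begin{lemma}\label{lemma:tree}
Every linear order of the vertices of the complete binary tree of height $d\geq1$ has a cut crossed by a matching of at least $d/6$ edges.
\end{lemma}
\begin{proof}
The edges of the tree can be partitioned into three matchings, so it suffices to find a cut crossed by at least $d/2$ edges. This is clear for $d\leq2$. For larger $d$, take three subtrees rooted at grandchildren of the root. By induction, each has a cut crossed by at least $d/2-1>0$ of its own edges. Choose the middle one of these three cuts. Of the other two subtrees, one has a vertex before this cut, and the other has a vertex after it. The path between those vertices avoids the middle subtree, and supplies one more crossing edge.\qed
\end{proof}

\setcounter{theorem}{2}
\begin{theorem}
For every sufficiently large $n$ there is a locally deterministic temperature-2 system $\mathcal{T}_n$, with at most $n^2$ tile types and growing only north and east, such that every diagram for $\mathcal{S}(\mathcal{T}_n,n)$ has size $n^{\Omega(\log n)}$. This holds in every local encoding and every order, even with auxiliary variables.
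\end{theorem}
\begin{proof}
Let $d$ be the largest integer with $4^{d+1}\leq n$, and let $L=2^d$. Number the vertices of the complete binary tree of height $d$ by $1,\ldots,2L-1$ in preorder.

\emph{The system.} For each vertex $v$, let $Q_v$ be the $2L\times2L$ square of locations with southwest corner $(2Lv,\,2L(2L-v))$. These squares lie along an antidiagonal of the surface. Number the rows of each from the south, and its columns from the west, starting at 1. We build a digraph $G$ from three kinds of parts.
\begin{enumerate}
\item Each square has all its grid edges, directed north and east.
\item A feeding path runs east from the origin along row 0. From it, a path runs north to the southwest corner of each square.
\item Let $w$ be a child of $v$, and let $1\leq h\leq L$. Take row $h$ of $Q_v$ if $w$ is the first child, and row $L+h$ if it is the second. Continue this row eastward, and column $h$ of $Q_w$ northward, until they meet. The row, the column and their two continuations form \emph{lane} $h$ of the tree edge $vw$.
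\end{enumerate}
The feeding paths lie below the antidiagonal of squares, and the continuations above it. We check that two continuations meet only as intended. Parallel ones occupy different rows or columns. Suppose an eastward continuation for $vw$ meets a northward one for $v'w'$. Then $v'\leq v<w'\leq w$. By the preorder numbering, $w'$ is a proper descendant of $v$, so $v'\geq v$, and thus $v'=v$. If $w'\neq w$, then $w'$ is the first child. Its continuations stop in the lower $L$ rows of $Q_v$, while those for $w$ use the upper $L$ rows, a contradiction. So $w'=w$. Finally, the row of lane $h$ reaches the column of lane $h'$ only if $h'\leq h$, and that column reaches the row only if $h\leq h'$.

Every vertex of $G$ other than the origin has one or two entering arcs. Give each vertex its own tile type, and each arc its own glue. The glue has strength 2 if the arc is the only one entering its head, and strength 1 otherwise. All other sides have strength 0. A tile can attach only at its own location, and any topological order of $G$ is a locally deterministic assembly sequence. So $G$ is the dependency graph of this system, $\mathcal{T}_n$.

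\emph{The cut.} Fix a local encoding and an order. A \emph{cross} of $Q_v$ is the union of one row and one column. Let $t_v$ be the first cut at which every cross of $Q_v$ contains a touched location. The variable just before this cut belongs to $Q_v$, so the cuts $t_v$ are distinct. Apply Lemma~\ref{lemma:tree} to the order they define. We obtain a cut $t$, and a matching $\mathcal{E}$ of at least $d/6$ tree edges, each with ends $u,u'$ such that $t_u\leq t<t_{u'}$.

Consider one such edge $e$ at cut $t$. Some cross of $Q_{u'}$ is untouched, so every row and column of $Q_{u'}$ contains an untouched location, and so does every lane of $e$. If every lane also contains a touched location, then all $L$ lanes are mixed. Otherwise, some row or column of $Q_u$ is untouched. Since every cross of $Q_u$ contains a touched location, all the perpendicular lines of $Q_u$ are then mixed. In either case we have mixed sets $\Lambda_{e,1},\ldots,\Lambda_{e,L}$, each connected in $G$ when directions are ignored. They are the lanes of $e$, or the first $L$ rows of $Q_u$, or its first $L$ columns.

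\emph{The fooling family.} Inside a square, a directed path moves only north and east. If it leaves the square, it stays in one continuation, which ends at a sink. So no location of $\Lambda_{e,h'}$ is reachable from $\Lambda_{e,h}$ if $h'<h$. Since $\mathcal{E}$ is a matching, no location of $\Lambda_{e',h'}$ is reachable from $\Lambda_{e,h}$ if $e'\neq e$.

Choose $h_e\in\{1,\ldots,L+1\}$ for each $e\in\mathcal{E}$. Delete from $G$ every $\Lambda_{e,h}$ with $h\geq h_e$, and everything reachable from these sets. What remains is producible by Lemma~\ref{lemma:ideals}. It contains all of $\Lambda_{e,h}$ if $h<h_e$, and none of it otherwise.

For two different choices, then, some mixed connected set $\Lambda$ is wholly present in one configuration, and wholly absent in the other. If $\Lambda$ has a split location, neither hybrid is producible. If not, some arc of $\Lambda$ joins a complete location and an untouched one. One of the hybrids contains the head of this arc without its tail, and is not producible. So the family is fooling, and the diagram has size at least
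\[
(L+1)^{d/6}\geq2^{d^2/6}=n^{\Omega(\log n)}.
\]
\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\setcounter{proposition}{0}
\begin{proposition}
The state space of every directed temperature-1 system has a diagram of size $2^{\mathcal{O}(n)}$ without auxiliary variables. At any temperature $\tau$, the system with one tile type, carrying the same strength-$\tau$ glue on all sides, needs size $2^{\Omega(n)}$ in every local encoding and order, even with auxiliary variables.
\end{proposition}
\begin{proof}
In both cases, a subset of $\operatorname{dom}\alpha$ is producible iff it contains the origin and is connected by bonds.

The upper bound is the frontier method of~\cite{sekine}. Read row by row, rejecting if the origin is empty or a location outside $\operatorname{dom}\alpha$ is occupied. If some component of the read part misses the last $n$ locations, the residual is either empty, or consists only of the completion with no tiles. Otherwise, the residual is determined by which of the last $n$ locations are occupied, and by how the components partition them. This partition is noncrossing by planarity. So each cut has at most $2^n4^n+2$ residuals.

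For the lower bound, consider the inner square $\{2,\ldots,n-3\}^2$. Take the first cut at which all its rows, or all its columns, contain a touched location. By symmetry, suppose it is the rows. One variable earlier some column was untouched, so all rows but at most one are mixed. Select $\Omega(n)$ mixed rows that are pairwise at least five apart. In each, choose adjacent locations $a,b$ of the inner square such that $\{a,b\}$ is mixed.

Start with the full surface. For each pair, delete the three neighbors of $b$ other than $a$, and then either keep both $a$ and $b$ or delete both. Every resulting set contains the origin, and we claim it is connected. The $5\times5$ squares centered at the locations $b$ are disjoint and lie in the surface, so the complement of their central $3\times3$ squares is connected. Each remaining location of a central square is adjacent to this complement, except $b$, which is adjacent to $a$.

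Two such sets differ on some pair. If $a$ or $b$ is split, neither hybrid is producible. Otherwise one of them is complete and the other untouched, so one hybrid contains $b$ and none of its neighbors. Hence these $2^{\Omega(n)}$ sets form a fooling family.\qed
\end{proof}
\end{document}
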